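\documentclass{article}
\usepackage{amssymb,amsmath}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\qb}{\mathbb{Q}}
\newcommand{\zb}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\mathop{\rm dom}}
\newcommand{\cl}{\mathop{\rm cl}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}

\title{Piecewise-Linear Submodular Functions:\\ Exact Minimization in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A valued constraint satisfaction problem asks for the minimum of a sum of functions of a few variables each. Over the rationals, Bodirsky, Mamino and Viola solved this problem in polynomial time for submodular functions that are piecewise linear and homogeneous, and conjectured that homogeneity is not needed. In this paper, we prove their conjecture. The functions may be non-convex, discontinuous or infinite-valued, and they may be part of the input as long as their arity is bounded. To this end, (a) we show that submodularity confines the low points of every concave kink to a small neighborhood of one point, (b) show that Bach's convex extension to products of probability measures can be minimized from inexact values, with a loss that is only logarithmic in the number of labels, and (c) combine the two facts into an adaptive discretization that gains one bit of accuracy per phase on grids of polynomial size. We then decide whether the infimum is attained, and find a minimizer when it is.
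\end{abstract}

\section{Introduction}

A function $H$ of $n$ ordered variables is submodular if
$$H(x)+H(y)\geqslant H(x\wedge y)+H(x\vee y)$$
for all $x,y$, where $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. Submodularity is one of the basic reasons for which a \emph{valued constraint satisfaction problem} (VCSP), that is, the minimization of a sum of terms of bounded arity, can be tractable~\cite{ccjk,tz}. In this paper, the variables are rational numbers, the terms are piecewise linear, and we look for exact solutions.

\paragraph{Finite domains.}
On a product of finite chains, submodular functions are minimized in time polynomial in the total length of the chains~\cite{gls,schrijver00}. Bodirsky, Mamino and Viola~\cite{bmv18,bmv22} reduced to this case the VCSP for any fixed finite set of submodular terms that are piecewise linear and \emph{homogeneous}. Homogeneity means that the terms are defined from the order, constants and multiplications by constants, without addition. A polynomial number of candidate values, called a sample, then suffices. They conjectured in the conclusion of~\cite{bmv18} that all submodular piecewise-linear VCSPs are solvable in polynomial time. They also observed that sampling cannot prove it, since the constraints $x=0$, $y=x+1$ and $y=2x$ already require samples of exponential size. As far as we know, the conjecture has remained open.

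\paragraph{Continuous domains.}
Bach~\cite{bach} replaces each variable by a probability measure and couples these measures through a common quantile. The resulting extension is convex exactly when $H$ is submodular. For Lipschitz-continuous functions, a uniform grid then gives accuracy $\eps$ in time polynomial in $1/\eps$ (see also~\cite{als}), whereas exact minimization needs a dependence in $\log(1/\eps)$. Exact algorithms are known when the objective becomes convex once some binary variables are fixed, because minimizing out the continuous variables leaves a submodular set-function~\cite{bt,hgp}. This idea handles non-convexities that are parallel to the axes, and we use it in \mysec{domains}. It does not cover general terms, which may be concave across parts of oblique hyperplanes, so that no finite grid makes them convex on each cell.

We keep the convex problem on measures from~\cite{bach}, but we let the measures live on the cells of a grid that is rebuilt at every scale. Our contributions are the following:
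\begin{itemize}
\item[--] We describe in \mysec{structure} how a submodular piecewise-linear function can fail to be convex. The main estimate is that two nearly optimal points on the same concave kink are close to each other, in a seminorm given by the kink. On a grid that is geometrically refined around one such point per kink, the function is convex on each cell up to a small \emph{relative} error.
\item[--] We show in \mysec{noise} that the convex problem on measures tolerates such errors. The usual greedy subgradients do not suffice, as their error grows as fast as the grid is refined. We construct other ones whose error grows logarithmically.
\item[--] We compute the infimum and decide whether it is attained in \mysec{algo}. This proves the conjecture, in the stronger form where the terms are part of the input (Theorem~\ref{theo:main}).
\end{itemize}
We use standard facts on linear programming~\cite{schrijver86} freely. The other external results are stated where they are needed.

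\section{Piecewise-linear submodular functions}

\subsection{Definition}

A \emph{term} is a function $f$ with values in $\qb\cup\{+\infty\}$ that depends on a set $S$ of at most $r$ variables, its \emph{scope}. It is given by a list of disjoint polyhedra, each with a rational affine function, and it equals $+\infty$ elsewhere. Throughout the paper, a \emph{polyhedron} is defined by rational linear inequalities that may be strict, while a \emph{polytope} is compact. We write $\dom f=\{f<+\infty\}$. The input is a sum $H$ of submodular terms in $n$ variables.

\begin{theorem}[Exact minimization]
\label{theo:main}
For every fixed $r$, there is a deterministic polynomial-time algorithm that computes $\inf_{x\in\qb^n}H(x)\in\qb\cup\{\pm\infty\}$. When the infimum is finite, the algorithm decides whether it is attained and, if so, returns a minimizer.
\end{theorem}

In particular, we can decide whether $H(x)\leqslant u$ has a solution. The functions considered in the conjecture are those definable in first-order logic over $(\qb;<,+,1)$. By quantifier elimination, any fixed finite set of them has the form above, and repeating a variable inside a term preserves submodularity. Thus Theorem~\ref{theo:main} implies the conjecture.

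\paragraph{Conventions.}
We take $r\geqslant2$. A rational system of linear inequalities that has a real solution has a rational one. Hence the terms remain submodular over $\rb$, the problem is unchanged, and we work over $\rb$. A rational number or vector is \emph{short} if its binary size is bounded by a polynomial in the size of the input.

The hyperplanes in the description of a term cut $\rb^S$ into relatively open \emph{faces}. As $r$ is fixed, these can be listed in polynomial time. Choosing one face per term defines a \emph{chamber} in $\rb^n$, on which $H$ is affine or infinite. By linear programming, every finite infimum over a chamber is short and is approached near a short point. If it is attained, it is attained at a short point. If $\inf H=-\infty$, some short point has a value below an a priori bound on all these finite infima. We may therefore restrict all terms to a cube $[-B,B]^S$, where $B$ is a short power of two.

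When $\dom H\neq\varnothing$, we let $H^\ast=\inf H$ and we call $e(x)=H(x)-H^\ast$ the \emph{excess} of $x$. We write $e(Q)=\inf_{x\in Q}e(x)$. Submodularity gives
\begin{equation}
\label{eq:subadd}
\max\{e(x\wedge y),e(x\vee y)\}\leqslant e(x)+e(y).
\end{equation}
We denote by $\qb_D$ the set of rationals in $[-B,B]$ with denominator at most $D$. Its elements are at least $1/D^2$ apart, and those adjacent to a given rational can be found by continued fractions.

\paragraph{Sublattices.}
Any condition on one variable defines a sublattice. So does any condition on $(x_i,x_j)$ that is preserved when $x_i$ decreases and when $x_j$ increases. We need the following classical description (see~\cite{topkis76}).

\begin{lemma}[Generated sublattices]
\label{lemma:lattice}
A point $x$ is in the sublattice generated by a set $W$ if and only if, for all $i,j$ (possibly equal), there is $y^{ij}\in W$ with $y^{ij}_i\geqslant x_i$ and $y^{ij}_j\leqslant x_j$. In that case, $x=\bigvee_i\bigwedge_j y^{ij}$.
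\end{lemma}
\begin{proof}
Given such points, $\bigwedge_jy^{ij}$ is at most $x$ and has $i$-th coordinate $x_i$, which gives the formula. If some $y^{ij}$ does not exist, then $W$ lies in the sublattice $\{y:\ y_i<x_i\mbox{ or }y_j>x_j\}$, which does not contain $x$.
\end{proof}
We also recall that a linear subspace of $\rb^n$ that is a sublattice has a basis of non-negative vectors with disjoint supports. Thus, on an \emph{affine sublattice}, some coordinates are constant and the others split into classes, within which they are increasing affine functions of each other.

\paragraph{Cutting planes.}
We use the ellipsoid method in a form that assumes no convexity.

\begin{lemma}[Cutting planes]
\label{lemma:cut}
Let $P$ be a polytope and $L$ an integer. Suppose that a subroutine maps each rational $x\in P$ to a rational vector $w(x)$ of size at most $L$. In time polynomial in $L$ and in the size of $P$, we can call it on a list of points such that every $y\in P$ of size at most $L$ satisfies $\langle w(x),y-x\rangle\geqslant0$ for some $x$ in the list.
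\end{lemma}
\begin{proof}
Non-emptiness of a closed polyhedron with a known bound on its facet complexity can be decided in polynomial time from a strong separation oracle~\cite[Theorem 6.4.1]{gls}. Run this algorithm, answering a query $x\notin P$ with a violated inequality of $P$, and a query $x\in P$ with $w(x)$. Stop if $w(x)=0$. If the conclusion failed for some $y$, all answers would be valid both for $\{y\}$ and for the empty set, and the algorithm could not tell these apart.
\end{proof}

\subsection{Examples}

\begin{itemize}
\item[--] \textbf{Unary terms}: all of them are submodular, including fixed charges and indicators of unions of intervals.
\item[--] \textbf{Couplings with gains}: convex functions of $ax_1-bx_2$ with $a,b\geqslant0$, and constraints $x_2\geqslant\varphi(x_1)$ or $x_2>\varphi(x_1)$ with $\varphi$ non-decreasing.
\item[--] \textbf{Economies of scale}: concave functions of non-negative linear combinations. Another example is $\min\{\max\{x_1,x_2\}+x_3,1\}$, which is concave across two half-hyperplanes.
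\item[--] \textbf{Contact charges}: the function equal to $0$ for $x_1<x_2$, to $1$ for $x_1=x_2$ and to $+\infty$ otherwise. It shows that terms may jump along oblique hyperplanes and need not be lower semi-continuous.
\end{itemize}

\section{Structure of submodular terms}
\label{sec:structure}

\subsection{Domains and cells}
\label{sec:domains}

A \emph{grid} is a finite set $T\subset[-B,B]$ containing $\pm B$. Its \emph{states} are its points and the open intervals between consecutive points. They form a chain. A \emph{$T$-cell} is a product of states, and $[x]$ denotes the cell of $x$. The map $x\mapsto[x]$ commutes with $\wedge$ and $\vee$. Hence the infimum of a submodular function over a cell is a submodular function of the cell~\cite{topkis78}.

For a term $f$ and $i,j\in S$, consider the non-decreasing function
$$\varphi_{ij}(a)=\inf\{y_j:\ y\in\dom f,\ y_i\geqslant a\}.$$
If the set is empty, we let $\varphi_{ij}(a)=B+1$ and regard the infimum as attained. By Lemma~\ref{lemma:lattice}, $\dom f$ is the subset of the cube defined by
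\begin{equation}
\label{eq:dom}
x_j\geqslant\varphi_{ij}(x_i),\qquad i,j\in S,
\end{equation}
where the inequality is strict whenever the infimum is not attained. The functions $\varphi_{ij}$ are computed in polynomial time by projecting faces on planes. We fix a grid $T_0$ of polynomial size such that:
\begin{itemize}
\item[--] on each state, each $\varphi_{ij}$ is affine, and is attained everywhere or nowhere;
\item[--] if a coordinate is constant on a face of a term inside the cube, its value is in $T_0$.
\end{itemize}
In each $T_0$-cell, $\dom H$ is then an explicit polyhedron. For small $\sigma>0$, let $T_0^\sigma$ be $[-B,B]$ without the points whose distance to $T_0$ is in $(0,\sigma)$. It has one closed component for each state.

\begin{proposition}[Feasibility]
\label{prop:feas}
In polynomial time, we can find a point of $\dom H$ or conclude that there is none.
\end{proposition}
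\begin{proof}
Take a small short $\sigma$. Let $\varphi_{ij}^\sigma$ be $\varphi_{ij}+\sigma^2$ where the infimum is not attained, and $\varphi_{ij}$ elsewhere. We claim that it is non-decreasing on $T_0^\sigma$. The only case to check is that of the right end $a$ of a component where the infimum is not attained, and the left end $a'>a$ of one where it is. Then $\varphi_{ij}(a')-\varphi_{ij}(a)$ is positive. It has the form $\alpha+\beta\sigma$ with short $\alpha,\beta$ independent of $\sigma$, so it is at least $\sigma^2$.

Let $\Psi(x)$ be the sum of all $\max\{\varphi^\sigma_{ij}(x_i)-x_j,0\}$, for $x\in(T_0^\sigma)^n$. Its zeros lie in $\dom H$. If $\dom H$ is non-empty, it contains a short point, which is a zero for $\sigma$ small enough. The function $\Psi$ is submodular, and its minimum over a product of components is a linear program. We conclude by submodular minimization over the product of the chains of states~\cite{gls,schrijver00}.
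\end{proof}
From now on we assume that $\dom H\neq\varnothing$.

\subsection{Discontinuities}

Inside a $T_0$-cell, a term can only jump in the way a convex function does.

\begin{proposition}[Behavior along segments]
\label{prop:segment}
Let $x,y\in\dom f$ lie in the same $T_0$-cell. Then $t\mapsto f(x+t(y-x))$ is finite on $[0,1]$ and continuous on $(0,1)$, and its limit as $t\downarrow0$ is at most $f(x)$.
\end{proposition}
\begin{proof}
Finiteness follows from \eq{dom}. Let $z$ be a point of the segment, $V$ the direction space of its face, and $J$ the set of coordinates that are not constant on this face. If $x_i\neq y_i$, then $z_i\notin T_0$, so $i\in J$. For $d\in\rb^J$, let
$$\psi(d)=\lim_{\tau\downarrow0}f(z+\tau d).$$
This is the value at $z$ of the formula for $f$ on the face entered in direction $d$. So $\psi$ is submodular, is constant on each of finitely many rational cones that partition $\rb^J$, and is invariant under translation by $V$.

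Take a rational $v\in V$ with support $J$, and write $v=v^+-v^-$. Submodularity at $d$ and $d+v$ gives
$$2\psi(d)\geqslant\psi(d+v^+)+\psi(d-v^-)=\psi(d+v^+)+\psi(d-v^+).$$
If $\psi(d)$ is finite, the sequence $(\psi(d+kv^+))_{k\in\zb}$ is thus finite, concave and bounded, hence constant. Therefore $\psi$ is invariant under translation by $v^+$, and by $|v|=2v^+-v$.

Rescale the coordinates so that $|v|$ is the all-ones vector. A submodular function on $\zb^J$ that is invariant under this translation is L-convex. It therefore satisfies discrete midpoint convexity~\cite[Chapter 7]{murota}:
$$\psi(p)+\psi(q)\geqslant\psi(\lceil(p+q)/2\rceil)+\psi(\lfloor(p+q)/2\rfloor).$$
Taking even $p,q$ and using invariance under positive scaling, we get $\psi(d)+\psi(d')\geqslant2\psi(d+d')$ for rational $d,d'$. This extends to real $d,d'$ because the cones are rational. With $d'=0$, we get $\psi(d)\leqslant f(z)$ whenever $\psi(d)$ is finite. With $d'=-d$, we get equality whenever $\psi(d)$ and $\psi(-d)$ are both finite.
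\end{proof}

\begin{definition}[Patches]
A patch of $f$ is a non-empty subset of $\dom f$ obtained by choosing a $T_0$-cell of $\rb^S$ and specifying exactly which inequalities in \eq{dom} are tight.
\end{definition}

There are polynomially many patches. Each is a relatively open convex sublattice, and its affine hull is a sublattice. By Prop.~\ref{prop:segment}, the affine formulas of adjacent faces agree inside a patch, so $f$ is continuous on each patch.

Let $Q$ be a polyhedron that lies in a $T_0$-cell of $\rb^n$ and meets $\dom H$, and let $Q^\circ$ be the relative interior of $Q\cap\dom H$. For each term, $Q^\circ$ projects into a single patch. Hence $H$ is Lipschitz-continuous on $Q^\circ$, with a short constant. Let $\bar H_Q$ be its continuous extension to $\cl Q^\circ$. By Prop.~\ref{prop:segment},
\begin{equation}
\label{eq:closure}
H\geqslant\bar H_Q\ \mbox{ on }Q\cap\dom H,\qquad\mbox{and thus}\qquad e(Q)=e(Q^\circ).
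\end{equation}

\subsection{Ridges}

Fix a patch $P$ of a term $f$, and parameterize its affine hull by one coordinate from each class. Gradients are taken in these coordinates and padded with zeros. The hyperplanes of $f$ that do not contain $P$ cut it into full-dimensional \emph{pieces}, separated by facets. Across each facet, $f$ is either locally convex or locally of the form
\begin{equation}
\label{eq:ridge}
\mbox{affine}+\min\{\langle c,x\rangle-b,0\},\qquad c\neq0.
\end{equation}
In the second case, we cannot have $c_i>0>c_j$. Indeed, for $p$ inside the facet and small $\tau>0$, the points obtained from $p$ by adding $\tau/c_i$ to coordinate $i$, or $\tau/|c_j|$ to coordinate $j$, would violate submodularity. Changing the affine part if necessary, we take $c\geqslant0$.

\begin{definition}[Ridges]
For a facet as in \eq{ridge}, the ridge $F$ is the set of $x\in\rb^n$ such that $x_S$ is in $P$ and in the closure of the facet. We write $c^F,b^F$ for its coefficients, and $\|x\|_F=\sum_ic_i^F|x_i|$.
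\end{definition}

Ridges are polyhedra and can be listed in polynomial time. Let $m\geqslant1$ bound their total number over all terms and patches.

\begin{proposition}[Properties of ridges]
\label{prop:ridge}
\ \begin{itemize}
\item[(a)] Let $\bar f$ be the continuous extension of $f$ from $P$ to $\cl P$, let $x,y\in\cl P$, and let $w$ be the gradient on any piece whose closure contains $x$. Then
$$\bar f(y)\geqslant\bar f(x)+\langle w,y-x\rangle-\sum_F|\langle c^F,y-x\rangle|,$$
where the sum is over the ridges of $P$ whose closure meets the segment $[x,y]$.
\item[(b)] For every ridge $F$ and all $x,p\in F$, we have $\|x-p\|_F\leqslant2e(x)+2e(p)$.
\end{itemize}
\end{proposition}
\begin{proof}
For (a), move $x$ slightly into the chosen piece and $y$ slightly into $P$, so that the segment meets facets only transversally and in their relative interiors. The derivative along the segment decreases only at ridges, at most once for each, and by $|\langle c^F,y-x\rangle|$. Integrate, and let the perturbation tend to zero.

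For (b), let $\kappa=\frac12\|x-p\|_F$. We show that the term $f$ to which $F$ belongs satisfies
\begin{equation}
\label{eq:defect}
f(x)+f(p)-f(x\wedge p)-f(x\vee p)\geqslant\kappa.
\end{equation}
By continuity on $P$, we may assume that $x_S$ and $p_S$ are in the relative interior of the facet. Let $u=(x-p)^+$ and $v=(p-x)^+$. Since $\langle c^F,x-p\rangle=0$, we have $\langle c^F,u\rangle=\langle c^F,v\rangle=\kappa$. As $P$ is a convex sublattice, $G(s,t)=f((x\wedge p)+su+tv)$ is finite and submodular on $[0,1]^2$.

Cut this square into $N^2$ equal squares. The left-hand side of \eq{defect} is the sum of the corresponding differences over the small squares, which are all non-negative. Near the line $s+t=1$, the function $G$ is affine plus $\kappa\min\{s+t-1,0\}$. For large $N$, each of the $N$ squares along this line thus contributes $\kappa/N$. This proves \eq{defect}. Adding the submodular inequalities of the other terms gives $e(x)+e(p)\geqslant e(x\wedge p)+e(x\vee p)+\kappa\geqslant\kappa$.
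\end{proof}
The same vector $c^F$ measures the loss of convexity in (a) and the confinement in (b). This is why no condition number will appear in the running time.

\section{Optimizing on measures with inexact values}
\label{sec:noise}

In this section, $g$ is a submodular function on $\prod_{i=1}^n\{0,\dots,k_i\}$, with minimum $g^\ast=g(z^\ast)$, and $R=\sum_ik_i\geqslant1$. The finite values of $g$ and of its approximation $\tilde g$ are rationals whose size is bounded by a known number. Running times are polynomial in this number, in $n$ and $R$, and in the sizes of the other data.

We recall the construction of~\cite[Section 4]{bach}. A product of probability measures is represented by its tail probabilities $\rho_i(a)$, $1\leqslant a\leqslant k_i$. These range over the polytope $\Pi\subset[0,1]^R$ of vectors that are non-increasing in $a$. We write $\rho^z$ for the Dirac measure at $z$. Sorting the entries of $\rho\in\Pi$ gives a maximal chain $0=y_0<\dots<y_R$ and convex weights $\lambda_s$ with $\rho=\sum_s\lambda_s\rho^{y_s}$. This is the coupling by a common quantile, and the convex extension of $g$ is $h(\rho)=\sum_s\lambda_sg(y_s)$.

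For $w\in\rb^R$, the function
$$G_w(z)=g(z)-g(0)-\langle w,\rho^z\rangle$$
is submodular. The \emph{greedy vector} $w^\ast$ of the chain, whose entries are the increments $g(y_s)-g(y_{s-1})$, satisfies $G_{w^\ast}\geqslant0$ everywhere and $G_{w^\ast}=0$ on the chain~\cite[Section 4.2]{bach}.

\subsection{Additive errors}

Computing the greedy vector from values with error $\delta$, as is done for set-functions in~\cite{ej}, can change $G_w$ by an amount of order $R\delta$. In our application $\delta$ only decreases like $1/R$, so a better bound is needed.

\begin{proposition}[Additive errors]
\label{prop:add}
Assume that $g$ is finite, and that we are given $\delta$ and an oracle for $\tilde g$ with $|\tilde g-g|\leqslant\delta$. In polynomial time, we can find $z$ with $g(z)\leqslant g^\ast+\Gamma\delta$, where $\Gamma=120\,n^2\log_2(2R)$.
\end{proposition}
\begin{proof}
Call $w$ a \emph{$\Delta$-tangent} of a chain if $G_w\geqslant-\Delta$ everywhere and $G_w\leqslant\Delta$ on the chain. We proceed in three steps.

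(1) Suppose that we can compute a $\Delta$-tangent of every maximal chain. Apply Lemma~\ref{lemma:cut} on $\Pi$, answering $\rho$ with a tangent $w$ of its chain. Some query satisfies $\langle w,\rho^{z^\ast}-\rho\rangle\geqslant0$, which gives $h(\rho)\leqslant g^\ast+2\Delta$. Among all points of all chains seen, the one with the least $\tilde g$ is then within $2\Delta+2\delta$ of $g^\ast$. For set-functions, the greedy vector of $\tilde g$ is a $2n\delta$-tangent, so they can be minimized up to $6n\delta$.

(2) Fix a maximal chain. For $s<t$ and $A\subset\{1,\dots,n\}$, let $y_{s,t}^A$ be equal to $y_t$ on $A$ and to $y_s$ elsewhere. Call $[s,t]\subset[0,R]$ dyadic if it has the form $[a2^b,(a+1)2^b]$ with integers $a,b\geqslant0$. We show how to find $w$ such that
\begin{equation}
\label{eq:dyadic}
G_w(y_s)\leqslant4\delta\ \mbox{ for all }s,\qquad G_w(y_{s,t}^A)\geqslant-10n\delta\ \mbox{ for all dyadic }[s,t]\mbox{ and all }A.
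\end{equation}
Given a candidate $w$, we can evaluate $G_w$ up to $2\delta$. If some estimate of $G_w(y_s)$ exceeds $2\delta$, then $G_w(y_s)>G_{w^\ast}(y_s)$, and $-\rho^{y_s}$ strictly separates $w$ from $w^\ast$. Next, for each dyadic interval, we minimize the set-function $A\mapsto G_w(y^A_{s,t})$ by step (1). If the estimate at the resulting point $z$ is below $-2\delta$, then $G_w(z)<G_{w^\ast}(z)$, and $\rho^z$ strictly separates $w$ from $w^\ast$. If neither case occurs, then \eq{dyadic} holds. By Lemma~\ref{lemma:cut}, applied on a cube containing $w^\ast$, we reach such a candidate in polynomial time.

(3) We show that this $w$ is a tangent. Given $z$, choose $t_i$ with $(y_{t_i})_i=z_i$. Cut $[0,R]$ at $t_1,\dots,t_n$, and then further into at most $2(n+1)\log_2(2R)$ dyadic intervals in total. For one of them, $[s,t]$, let $A=\{i:\ t_i\geqslant t\}$. The points $z\wedge y_t$ and $y_s$ have join $y^A_{s,t}$ and meet $z\wedge y_s$. Hence
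$$G_w(z\wedge y_t)-G_w(z\wedge y_s)\geqslant G_w(y^A_{s,t})-G_w(y_s)\geqslant-14n\delta.$$
The left-hand sides add up to $G_w(z)$. So $w$ is a $\Delta$-tangent with $\Delta=56\,n^2\log_2(2R)\,\delta$, and step (1) gives the result.
\end{proof}

\subsection{Relative errors}

We now allow errors that are large far from the optimum. We deal with them by shrinking a sublattice around $z^\ast$, in the spirit of the precedence relations of~\cite{iff}.

\begin{proposition}[Relative errors]
\label{prop:rel}
Let $g$ take values in $\qb\cup\{+\infty\}$. Assume that we are given a set of generators of the lattice $\dom g$, a bound $U\geqslant g-g^\ast$ on it, a number $\eps>0$, and an oracle for $\tilde g$ with
$$g\leqslant\tilde g\leqslant g+\theta(g-g^\ast+\mu),\qquad\theta\leqslant\frac1{24n^2\Gamma},$$
where $\theta$ is known and $\mu\geqslant\eps$ is not. In polynomial time, we can find $z$ with $\tilde g(z)\leqslant g^\ast+2\mu$.
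\end{proposition}
\begin{proof}
For $\lambda=U,U/2,\dots$, we maintain a set $W$ generating a sublattice $L$ such that $z^\ast\in L$ and $g\leqslant g^\ast+\lambda$ on $L$. We show how to halve $\lambda$ when $\lambda\geqslant\mu$. The error on $L$ is then at most $\delta=2\theta\lambda$.

For $z\leqslant\max L$, the least element of $L$ above $z$ is $\bar z=\bigvee_i\bigwedge\{y\in W:\ y_i\geqslant z_i\}$, by Lemma~\ref{lemma:lattice}. We use the standard extension from a sublattice~\cite{schrijver00},
$$\hat g(z)=g(\bar z)+2\lambda\big(\|\bar z\|_1-\|z\|_1\big).$$
It is submodular, because $g+2\lambda\|\cdot\|_1$ is submodular and non-decreasing on $L$, while $\overline{z\vee z'}=\bar z\vee\bar z'$ and $\overline{z\wedge z'}\leqslant\bar z\wedge\bar z'$. It equals $g$ on $L$, is at least $g^\ast+2\lambda$ elsewhere, and can be evaluated up to $\delta$.

Apply Prop.~\ref{prop:add} to $\hat g$ on each non-empty box $\{z\leqslant\max L:\ z_i\geqslant a,\ z_j\leqslant b\}$. Let $W'$ be the set of outputs whose estimated value is within $(\Gamma+2)\delta$ of the least one. The outputs of all boxes containing $z^\ast$ are kept, so $z^\ast$ is in the lattice $L'$ generated by $W'$. On $W'$, we have
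$$\hat g-g^\ast\leqslant(2\Gamma+4)\delta\leqslant\lambda/(2n^2),$$
and in particular $W'\subset L$. By Lemma~\ref{lemma:lattice} and \eq{subadd} applied to $g$, we get $g\leqslant g^\ast+\lambda/2$ on $L'$.

At the first stage with $\lambda<\mu$, all elements of $W$ satisfy $\tilde g\leqslant g^\ast+2\mu$. As $\mu$ is unknown, we continue until $\lambda<\eps$, or until a stage fails or exceeds its time bound. We return the generator with the least $\tilde g$ over all stages.
\end{proof}

\section{Optimization for continuous domains}
\label{sec:algo}

The algorithm runs in phases indexed by a power of two $\eps$, which is halved until it reaches a short $\eps_{\min}$. We choose $\eps_{\min}$ so that distinct infima over chambers differ by more than $3\eps_{\min}$. The only information passed from one phase to the next is one point per ridge.

\begin{definition}[Centers]
Let $A=48rn$. Points $p^F\in[-B,B]^n$ are centers at scale $\eps$ if
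$$\|x-p^F\|_F\leqslant A\max\{e(x),\eps\}\qquad\mbox{for all ridges }F\mbox{ and all }x\in F.$$
\end{definition}

For a large short $\eps$, we may take all $p^F=0$. Let $K$ be a power of two, to be chosen below. Let $\xi\leqslant1$ be the largest power of two with $\xi\|c^F\|_1\leqslant\eps_{\min}/K$ for all $F$. Centers will always lie in $\xi\zb^n$, so they remain short. The grid $T$ of a phase consists of $T_0$ and of all points of $[-B,B]$ of the form
$$p^F_i\pm a2^b\xi,\qquad a\in\{0,\dots,2K\},\quad b\in\{0,1,\dots\}.$$
It has $|T_0|+O(mnK\log(2B/\xi))$ points. If $x,y,z$ are in the same $T$-cell, then for all $F$ and $i$,
\begin{equation}
\label{eq:mesh}
|x_i-y_i|\leqslant\xi+|z_i-p_i^F|/K.
\end{equation}
We set $\theta=18mA/K$. For the product of the chains of states of $T$, we have $R\leqslant2n|T|$, so that $\Gamma$ depends only logarithmically on $K$. We can therefore fix $K$, \emph{of polynomial magnitude}, such that $\theta\leqslant1/(24n^2\Gamma)$ in every phase.

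\subsection{Minimizing over cells and boxes}

\begin{proposition}[Minimization given centers]
\label{prop:cell}
Given centers at scale $\eps$, the following can be done in polynomial time, for any set $Q$ of the stated form that meets $\dom H$:
\begin{itemize}
\item[(a)] if $Q$ is a polyhedron inside a $T$-cell, find $x\in Q$ with $e(x)\leqslant e(Q)+\theta\max\{e(Q),\eps\}$;
\item[(b)] if $Q$ is a product of intervals, find $x\in Q$ with $e(x)\leqslant3\max\{e(Q),\eps\}$.
\end{itemize}
\end{proposition}
\begin{proof}
For (a), let $\eta=2mA/K=\theta/9$. For $x\in Q^\circ$, let $w(x)$ be the sum over all terms of a gradient as in Prop.~\ref{prop:ridge}(a). Take $x,y\in Q^\circ$, and let $E$ be the maximum of $\max\{e,\eps\}$ on $[x,y]$. If a ridge $F$ meets the segment at $z$, then \eq{mesh} gives
$$|\langle c^F,y-x\rangle|\leqslant\xi\|c^F\|_1+\|z-p^F\|_F/K\leqslant2AE/K.$$
Ridges are closed relative to their patches, so Prop.~\ref{prop:ridge}(a) yields
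$$H(y)\geqslant H(x)+\langle w(x),y-x\rangle-\eta E.$$
To bound $E$, apply the same inequality from a maximizer $z$ of $e$ on the segment to both endpoints. One of $\langle w(z),x-z\rangle$ and $\langle w(z),y-z\rangle$ is non-negative, so $e(z)\leqslant\max\{e(x),e(y)\}+\eta E$. Hence $E\leqslant2\max\{e(x),e(y),\eps\}$, and
\begin{equation}
\label{eq:subgrad}
H(y)\geqslant H(x)+\langle w(x),y-x\rangle-2\eta\max\{e(x),e(y),\eps\}.
\end{equation}

Contract $\cl Q^\circ$ slightly towards a point of $Q^\circ$. By \eq{closure} and Lipschitz-continuity, this gives a polytope $Q'\subset Q^\circ$ of polynomial size with $e(Q')\leqslant e(Q)+\eta\eps$. The function $H$ has a minimizer $y$ of polynomial size on $Q'$. By Lemma~\ref{lemma:cut}, some query $x\in Q'$ satisfies $\langle w(x),y-x\rangle\geqslant0$. Then \eq{subgrad} gives $e(x)\leqslant e(y)+2\eta\max\{e(x),\eps\}$, and thus
$$e(x)\leqslant e(y)+4\eta\max\{e(y),\eps\}\leqslant e(Q)+9\eta\max\{e(Q),\eps\}.$$
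We return the query with the least value of $H$.

For (b), let $g(z)$ be the infimum of $H$ on the intersection of $Q$ with the $T$-cell $z$. This is a submodular function. To generate $\dom g$, take the cell of one point of $\dom H$ in each set $Q\cap\{[x_i]\geqslant a,\ [x_j]\leqslant b\}$ that contains one (Prop.~\ref{prop:feas} and Lemma~\ref{lemma:lattice}). Let $\tilde g(z)$ be the value of $H$ at the point returned by (a). It satisfies the assumption of Prop.~\ref{prop:rel} with $\mu=\max\{e(Q),\eps\}$, and we obtain a point of excess at most $e(Q)+2\mu$.
\end{proof}

\subsection{Updating the centers}

To pass to the next scale, we need a point of small excess on each ridge that has one. A ridge is not a sublattice in general, so Prop.~\ref{prop:cell}(b) does not apply to it. However, it constrains only $r$ coordinates, and we show that polynomially many cells need to be searched.

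\begin{proposition}[From one scale to the next]
\label{prop:update}
Given centers at scale $\eps$, centers at scale $\eps/2$ can be computed in polynomial time.
\end{proposition}
\begin{proof}
Choose a short $D$ such that every ridge containing a point of excess at most $\eps$ contains one in $\qb_D^n$. This is possible because $H^\ast$ is short and, within a chamber, these points form a polyhedron.

\emph{Witnesses.} Prop.~\ref{prop:cell}(b) gives a value $V\in[H^\ast,H^\ast+3\eps]$. We say that a box \emph{succeeds} if it meets $\dom H$ and the point returned for it has value at most $V+3\eps$. This point then has excess at most $6\eps$. Every box that contains a point of excess at most $\eps$ succeeds.

For all $i,j$ and every state $s$, consider the boxes $\{x_i\geqslant t,\ [x_j]\leqslant s\}$. If $t=-B$ succeeds, bisection finds $t<t'<t+1/D^2$ such that $t$ succeeds and $t'$ fails. We also try the element of $\qb_D\cap(t,t')$, if there is one. Let $Y$ be the set of points returned by all successful calls. Then, for every $x\in\qb_D^n$ with $e(x)\leqslant\eps$,
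\begin{equation}
\label{eq:witness}
\forall i,j,\ \exists y\in Y,\qquad y_i\geqslant x_i\ \mbox{ and }\ [y_j]\leqslant[x_j].
\end{equation}

\emph{Candidate cells.} Let $u^i(t)=\bigwedge\{y\in Y:\ y_i\geqslant t\}$ whenever this set is non-empty. For each $i$, there are at most $|Y|$ such points. Each is a meet of at most $n$ elements of $Y$, so its excess is at most $6n\eps$ by \eq{subadd}.

Let $F$ be a ridge of a term with scope $S$, and suppose that $x\in F\cap\qb_D^n$ has excess at most $\eps$. Set $u=\bigvee_{i\in S}u^i(x_i)$. Then $u_i\geqslant x_i$ for $i\in S$, and $[u]\leqslant[x]$ by \eq{witness}. Thus $x\wedge u$ agrees with $x$ on $S$, so it lies in $F$. It also lies in the cell $[u]$, and its excess is at most $7rn\eps$. There are at most $|Y|^r$ possibilities for $u$, and we can list them without knowing $x$.

\emph{New centers.} Apply Prop.~\ref{prop:cell}(a) to each of these sets $F\cap[u]$ that meets $\dom H$, and look for an output $p$ with $H(p)\leqslant V+8rn\eps$. By the previous paragraph, there is one if $F$ has a point of excess at most $\eps$. So, if there is none, then $e>\eps$ on $F$, and the old center is valid at scale $\eps/2$. If there is one, then $e(p)\leqslant11rn\eps$, and we let $p^F$ be $p$ rounded to $\xi\zb^n$. By Prop.~\ref{prop:ridge}(b), all $x\in F$ satisfy
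$$\|x-p^F\|_F\leqslant2e(x)+22rn\eps+\eps\leqslant A\max\{e(x),\eps/2\}.$$
\end{proof}

\begin{theorem}[Computing the infimum]
\label{theo:inf}
In polynomial time, we can compute $H^\ast$ and a chamber on which the infimum of $H$ is $H^\ast$.
\end{theorem}
\begin{proof}
Polynomially many applications of Prop.~\ref{prop:update} give centers at scale $\eps_{\min}$. Prop.~\ref{prop:cell}(b) then gives a point of excess at most $3\eps_{\min}$. By the choice of $\eps_{\min}$, its chamber has infimum $H^\ast$, which we compute by linear programming.
\end{proof}

\subsection{Attaining the infimum}

If the terms are lower semi-continuous, the last linear program returns a minimizer, and Theorem~\ref{theo:main} is proved. In general, the infimum may be attained in some optimal chambers and not in others. We therefore add constraints that remove minimizing sequences but keep the short minimizers. The next proposition completes the proof of Theorem~\ref{theo:main}.

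\begin{proposition}[Attainment]
In polynomial time, we can find a minimizer of $H$ or conclude that there is none.
\end{proposition}
\begin{proof}
Choose a short $D$ such that the set $\mathcal M$ of minimizers in $\qb_D^n$ is non-empty if $H^\ast$ is attained. Choose a short $\sigma$ with $\qb_D\subset T_0^\sigma$. We consider closed sublattices $\Lambda\supset\mathcal M$ defined by unary and binary terms.

Let $N(\Lambda)$ be the set of limits of \emph{minimizing sequences} in $\Lambda$, that is, of sequences along which $H$ tends to $H^\ast$. By \eq{subadd}, it is a compact sublattice, and it contains $\mathcal M$. Theorem~\ref{theo:inf}, applied to $H$ restricted to $\Lambda$, tells us whether it is empty. If it is, there is no minimizer and we stop. Otherwise, we can compute its least element: add $\tau\sum_ix_i$ to the objective, apply Theorem~\ref{theo:inf}, and take an optimal vertex of the closure of the chamber. For a small $\tau>0$ of polynomial size, this vertex minimizes $\sum_ix_i$ over $N(\Lambda)$.

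Call \emph{walls} the hyperplanes $\langle c^F,x\rangle=b^F$ and $x_i=t$, for $t\in T_0$. A \emph{region} is the set of points with a given sign ($-$, $0$ or $+$) for each wall. All normals are non-negative, so the signs are non-decreasing in $x$. In particular, a region that contains $y\leqslant q$ contains all points between them.

The algorithm works in rounds. A round starts with a lower bound $\ell$ on $\mathcal M$, initially $(-B,\dots,-B)$. Let $\Lambda_0=\{x\in(T_0^\sigma)^n:\ x\geqslant\ell\}$, let $y$ be the least element of $N(\Lambda_0)$, and let $\Omega$ be its region. We construct $\Lambda_0\supset\Lambda_1\supset\cdots$, together with polytopes $C_a\subset\Lambda_a$ inside the $T_0$-cell of $y$, such that:
\begin{quote}
$(\ast)$ every minimizing sequence in $\Lambda_a$ with limit in $\Omega$ is eventually in $C_a$.
\end{quote}
For $a=0$, we take the intersection of $\Lambda_0$ with this cell. We set $Q_a=N(\Lambda_a)\cap\Omega$.

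\emph{(1) The set $Q_a$ is convex and explicit.} It is empty if $C_a$ misses $\dom H$. Otherwise, by $(\ast)$ and \eq{closure}, it is the set of points of $Z=\Omega\cap\cl C_a^\circ$ where $\bar H_{C_a}\leqslant H^\ast$. A wall that meets a segment of $\Omega$ contains this segment, so the error terms in Prop.~\ref{prop:ridge}(a) vanish on $Z$. On $Z$, each term of $\bar H_{C_a}$ is therefore the maximum of the affine functions of the pieces whose closure meets $Z$. Hence $Q_a$ is a projection of an explicit polyhedron. Linear programming tests whether it is empty. If it is not, linear programming gives its affine hull $E_a$, a point of its relative interior, and the numbers $u_j=\sup_{q\in Q_a}q_j$.

\emph{(2) New constraints.} Suppose that $Q_a\neq\varnothing$. For $x\in N(\Lambda_a)$ and $q\in Q_a$, we have $y\leqslant x\wedge q\leqslant q$, so $x\wedge q\in Q_a$. In particular, the convex set $Q_a$ is closed under $\wedge$. By dilation about a point of its relative interior, so is $E_a$. Since $x\vee x'=x+x'-x\wedge x'$, it follows that $E_a$ is an affine sublattice. For $i,j$ in the same class, write $q_i=\alpha_{ij}(q_j)$ on $E_a$. We obtain $\Lambda_{a+1}$ from $\Lambda_a$ by adding the constraints
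$$\begin{array}{ll}
x_j\geqslant u_j&\mbox{for each coordinate $j$ that is constant on }E_a,\\
x_i\geqslant\alpha_{ij}(\min\{x_j,u_j\})&\mbox{for all }i,j\mbox{ in the same class},\\
x_j\notin(u_j,u_j')&\mbox{for all }j,
\end{array}$$
where $u_j'$ is the least element of $\qb_D\cup\{B+1\}$ greater than $u_j$. Each constraint defines a closed sublattice. The first two kinds hold on $N(\Lambda_a)$, because $x\geqslant x\wedge q\in E_a$ for all $q\in Q_a$. The third kind holds on $\qb_D^n$. Thus $\mathcal M\subset\Lambda_{a+1}$.

A minimizing sequence in $\Lambda_{a+1}$ with limit in $\Omega$ has its limit in $Q_a$. By the third constraint, it eventually satisfies $x\leqslant u$, and the first two then force $x\in E_a$. So $(\ast)$ holds with $C_{a+1}=C_a\cap E_a\cap\{x\leqslant u\}$, which is contained in $\Lambda_{a+1}$.

\emph{(3) Progress.} We have $Q_{a+1}\subset Q_a$. Suppose that they have the same dimension. Since $Q_{a+1}\subset\cl C_{a+1}^\circ\subset E_a$, the relative interior of $Q_{a+1}$ then lies in $C_{a+1}^\circ$, where $H=\bar H_{C_{a+1}}$. Any of its points is a minimizer, and we stop. Otherwise the dimension drops, so $Q_a=\varnothing$ for some $a\leqslant n+1$. The least element of $N(\Lambda_a)$ is then at least $y$ and lies outside $\Omega$. We discard the added constraints and start a new round with this point as $\ell$. The sign vector of $y$ increases strictly from each round to the next, so the number of rounds is at most one plus twice the number of walls.

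\emph{(4) Sizes.} By induction on $a$, the direction space of $E_a$ is the orthogonal complement of vectors from a family that depends only on $H$. This family consists of the coordinate vectors, the normals of the walls and of the hyperplanes defining faces and patches, and the sums of gradients of one piece per term. All these vectors are short, so the slopes of the $\alpha_{ij}$ are short, uniformly over the run. The other numbers that we carry along ($y$, $\ell$, $u$ and the offsets of the $\alpha_{ij}$) solve linear systems whose matrices are uniformly short and whose right-hand sides are short or previously computed. By Cramer's rule, the logarithm of their common denominator grows by at most a fixed polynomial at each step. Their magnitudes are bounded in terms of $B$ and the slopes. So all sizes remain polynomial.
\end{proof}

\section{Discussion}

In this paper, we have shown that sums of submodular piecewise-linear terms of bounded arity can be minimized exactly in polynomial time. No small set of candidate values exists in advance. Instead, a small grid on whose cells the objective is almost convex can be learned one scale at a time, and the convex problem on measures chooses among its cells. The density of the domain is essential: over the integers, even feasibility of monotone inequalities in two variables is NP-complete~\cite{lagarias,hn}.

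The following questions are left open:
\begin{itemize}
\item[--] \textbf{Unbounded arity}: the degree of our running time grows with $r$, through the enumeration of faces, patches and candidate cells. We do not know whether this is necessary.
\item[--] \textbf{Faster algorithms}: we nest several runs of the ellipsoid method and have made no attempt to be practical. A combinatorial or strongly polynomial algorithm would be of interest.
\item[--] \textbf{Decomposable certificates}: for finite domains, optimality is certified by separable potentials attached to the terms~\cite{tz}. It would be useful to know when piecewise-linear potentials with polynomially many pieces suffice in our setting.
\end{itemize}

\end{document}
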